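# Approximating *k*-median with priorities by two local searches

Claude

*Autonomous unpublished manuscript*

Dear editor,

In clustering with priorities, introduced by Ravi and Sinha [1], each client asks for a level of service and may use only the facilities that offer at least that level. Higher levels are more expensive. A solution must therefore decide both where the facilities are and which level each one offers. This letter shows that, for the *k*-median objective with opening costs that depend only on the level, the two decisions can be made one after the other, each by local search.

Kumar and Sabharwal [2] obtained a constant ratio for a related *k*-median problem with two priorities. For any number of priorities, Zhang, Feng, Xu and Wang [3] gave a $(6.6743+\epsilon)$-approximation, and theirs is the only proof of this guarantee that we know. They use a Lagrangian relaxation to find two solutions, with fewer and with more than $k$ facilities. They then merge the two through a second linear program, repair its fractional variable, and balance two cases. Without a bound on the number of facilities, there is a local search algorithm for location-independent hierarchical costs [4], and a recent primal-dual and greedy algorithm for priorities with outliers [5]. We consider the problem of [3].

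**Definition 1** (*k*-median with priorities, *k*-MP)**.** An instance consists of clients $\mathcal D$ and facilities $\mathcal F$ in a metric $c$, an integer $k>0$, priorities $\mathcal P=\{1,\dots,L\}$, requirements $g:\mathcal D\to\mathcal P$, and a nondecreasing cost function $f:\mathcal P\to\mathbb R_{>0}$. A solution opens at most $k$ facilities, paying $f(p)$ for each one opened at priority $p$. It assigns each client $j$ to an open facility $i$ of priority at least $g(j)$, paying $c(j,i)$. The least possible total payment is denoted by OPT.

We prove the theorem of [3] with a slightly smaller constant and no $\epsilon$. The proof uses no linear program, duality or Lagrange multiplier. It adds up three local optimality conditions, each derived from the same triangle inequality, and it invokes no external result. The price is a running time of high degree, since the first search exchanges up to 12 facilities at once.

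**Theorem 1.** There is a deterministic algorithm that, for every instance of *k*-MP, returns a solution of cost at most $6.67\,\mathrm{OPT}$ in time polynomial in $|\mathcal D|$, $|\mathcal F|$, $|\mathcal P|$ and $k$.

The tools are classical. The first search and Lemma 1 are due to Arya et al. [6]. We reproduce the analysis of Gupta and Tangwongsan [7], whose projection lemma is inequality (2). Lemma 2 adapts the opening test of Korupolu, Plaxton and Rajaraman [8], and Lemma 3 extends the closing test of [6, 7] to priorities. Scaling the opening costs follows Charikar and Guha [9], and rounding service levels geometrically is familiar from multicast routing [10]. Imposing a side constraint after solving ordinary *k*-median has been done for capacities [11] and lower bounds [12]. What we add is the observation that, once the sites are fixed and the costs are geometric, it suffices to change the priority of one site at a time.

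**Our algorithm.** We may assume that $\mathcal D\neq\emptyset$ and $k\leqslant|\mathcal F|$. For a point $x$ and a nonempty set $\mathcal A\subseteq\mathcal F$, let $\pi(x,\mathcal A)$ be the member of $\mathcal A$ nearest to $x$, with ties broken in a fixed order. Write $c(x,\mathcal A)$ for its distance from $x$, and put $c(x,\emptyset)=\infty$.

Fix $\eta=10^{-4}$. A *local search* repeatedly makes a move that takes the objective from its current value $v$ to less than $(1-\eta/k)v$, and stops when there is none. The algorithm has three steps.

*Step 1: choose the sites, ignoring priorities.* Starting from any set $\mathcal S$ of $k$ facilities, run local search on
$$K=\sum_{j\in\mathcal D}c(j,\mathcal S).$$
A move exchanges at most 12 members of $\mathcal S$ for equally many other facilities.

*Step 2: thin out the priorities.* Keep $L$. Then scan $p=L-1,\dots,1$, keeping $p$ if $f(p)$ is at most half the cost of the priority last kept. Let $\mathcal Q$ be the set of kept priorities, and let $\hat p$ be the least member of $\mathcal Q$ that is at least $p$. The keeping rule and a geometric sum give, for every $p\in\mathcal P$,
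$$f(\hat p)\leqslant 2f(p),\qquad \sum_{r\in\mathcal Q,\ r\leqslant\hat p}f(r)\leqslant 2f(\hat p)\leqslant 4f(p).\tag{1}$$

*Step 3: choose the priorities, keeping the sites fixed.* Give each $i\in\mathcal S$ a priority $q(i)\in\mathcal Q\cup\{0\}$, where $0$ means closed and $f(0)=0$. Write $\mathcal S_p=\{i\in\mathcal S:q(i)\geqslant p\}$. The opening and connection costs are
$$F=\sum_{i\in\mathcal S}f(q(i)),\qquad C=\sum_{j\in\mathcal D}c(j,\mathcal S_{g(j)}).$$
Starting from $q\equiv L$, run local search on $\Phi=\frac43F+C$. A move changes $q$ at one site. Finally, open each $i$ with $q(i)>0$ at priority $q(i)$, and assign each client $j$ to $\pi(j,\mathcal S_{g(j)})$.

Since $\Phi$ starts finite and only decreases, the output is feasible. Its cost is $V=F+C$.

**Proposition 1.** The algorithm runs in time polynomial in $|\mathcal D|$, $|\mathcal F|$, $|\mathcal P|$ and $k$ (proved in Appendix A).

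From now on, $\mathcal S$, $K$, $q$, $F$, $C$ and $\Phi$ have their final values. Fix an optimal solution. It opens a set $\mathcal O$ of at most $k$ facilities, gives each $o\in\mathcal O$ a priority $p_o$, and assigns each client $j$ to some $o_j\in\mathcal O$ at distance $c_j^*$. Put $F^*=\sum_{o}f(p_o)$ and $C^*=\sum_j c_j^*$, so that $\mathrm{OPT}=F^*+C^*$. For every client $j$ and nonempty $\mathcal A\subseteq\mathcal F$, the triangle inequality gives
$$c(j,\pi(o_j,\mathcal A))\leqslant c_j^*+c(o_j,\mathcal A)\leqslant c(j,\mathcal A)+2c_j^*.\tag{2}$$

This is our only use of the metric. We apply it to three kinds of moves: exchanging sites, raising a priority, and lowering a priority. They give the following three bounds, in that order.

**Lemma 1** ([6, 7])**.** $K\leqslant\frac{19}{6}C^*+\eta K$ (proved in Appendix B).

**Lemma 2.** $C\leqslant K+\frac83F^*+2C^*+\eta\Phi$ (proved in Appendix C).

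**Lemma 3.** $F\leqslant 4F^*+\frac32C^*+\frac34\eta\Phi$ (proved in Appendix D).

Add the three inequalities. The coefficient of $F^*$ is $\frac83+4=\frac{20}{3}$, and that of $C^*$ is $\frac{19}{6}+2+\frac32=\frac{20}{3}$. Since $K\leqslant C\leqslant V$ and $\Phi\leqslant\frac43V$, we get
$$V\leqslant\frac{20}{3}\,\mathrm{OPT}+\eta\Big(K+\frac74\Phi\Big)\leqslant\frac{20}{3}\,\mathrm{OPT}+\frac{V}{3000}.$$
Hence $V\leqslant\frac{20000}{2999}\,\mathrm{OPT}<6.67\,\mathrm{OPT}$. Together with Proposition 1, this proves Theorem 1.

**Supporting information** Appendixes A–D follow the references and contain all remaining proofs.

## Appendix A  Proof of Proposition 1

In either search, a positive objective value is a sum of at most $N=|\mathcal D|+k$ terms, each of the form $c(j,i)$ or $\frac43f(p)$. It therefore lies in $[x,Nx]$, where $x>0$ is its largest term. There are at most $|\mathcal D||\mathcal F|+L$ such intervals. Each move multiplies the objective by less than $1-\eta/k$, so each interval contains at most $1+(k/\eta)\ln N$ of the values visited. A search that reaches value zero stops. Thus the number of moves is polynomial.

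Finding a move means evaluating $O(|\mathcal F|^{24})$ candidates in Step 1, or at most $kL$ in Step 3. Each evaluation takes polynomially many arithmetic operations. ∎

## Appendix B  Proof of Lemma 1

For $i\in\mathcal S$, let $\mathcal O_i=\{o\in\mathcal O:\pi(o,\mathcal S)=i\}$, and call $i$ *idle* if $\mathcal O_i=\emptyset$. Since $\sum_i|\mathcal O_i|\leqslant k=|\mathcal S|$, we can give the non-idle sites $i$ pairwise disjoint sets $\mathcal Z_i$ of $|\mathcal O_i|-1$ idle sites. A *test* $(\mathcal A,\mathcal B)$ removes $\mathcal A$ from $\mathcal S$ and then inserts $\mathcal B$. For each non-idle $i$, take the following weighted tests.

- If $|\mathcal O_i|\leqslant12$, take $(\mathcal Z_i\cup\{i\},\mathcal O_i)$ with weight $1$.
- If $|\mathcal O_i|\geqslant13$, take $(\{z\},\{o\})$ with weight $1/|\mathcal Z_i|$ for every $z\in\mathcal Z_i$ and $o\in\mathcal O_i$.

Each member of $\mathcal O$ is inserted with total weight exactly $1$, so the weights sum to at most $k$. Each member of $\mathcal S$ is removed with total weight at most $\frac{13}{12}$. In every test, $o\in\mathcal O\setminus\mathcal B$ implies $\pi(o,\mathcal S)\notin\mathcal A$. If a test leaves fewer than $k$ sites, put back members of $\mathcal A$ until there are $k$. The result is then $\mathcal S$ itself or is one move away from it.

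After a test, send each client $j$ with $o_j\in\mathcal B$ to $o_j$. Send every other client whose nearest site was in $\mathcal A$ to $\pi(o_j,\mathcal S)$, which is still present. The stopping rule and (2) give
$$-\frac{\eta}{k}K\leqslant\sum_{j:\,o_j\in\mathcal B}\big(c_j^*-c(j,\mathcal S)\big)+\sum_{j:\,\pi(j,\mathcal S)\in\mathcal A}2c_j^*.$$
The weighted sum over all tests yields $-\eta K\leqslant C^*-K+\frac{13}{6}C^*$. ∎

## Appendix C  Proof of Lemma 2

Fix $o\in\mathcal O$. Raise the priority of $\pi(o,\mathcal S)$ to $\hat p_o$, or do nothing if it is already at least that high. By (1), $F$ grows by at most $2f(p_o)$. No client loses its facility, and every client $j$ with $o_j=o$ may now use $\pi(o,\mathcal S)$, because $g(j)\leqslant p_o\leqslant\hat p_o$. The stopping rule and (2) give
$$-\frac{\eta}{k}\Phi\leqslant\frac83f(p_o)+\sum_{j:\,o_j=o}\big(c(j,\mathcal S)+2c_j^*-c(j,\mathcal S_{g(j)})\big).$$
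Summing over the at most $k$ members of $\mathcal O$ yields $-\eta\Phi\leqslant\frac83F^*+K+2C^*-C$. ∎

## Appendix D  Proof of Lemma 3

For every $o\in\mathcal O$ and every $r\in\mathcal Q$ with $r\leqslant\hat p_o$ and $\mathcal S_r\neq\emptyset$, put a *mark* $r$ on the site $\pi(o,\mathcal S_r)$. Let $m(i)$ be the largest mark on $i$, or $0$ if there is none. Then $m(i)\leqslant q(i)$, and by (1),
$$\sum_{i\in\mathcal S}f(m(i))\leqslant\sum_{o\in\mathcal O}\ \sum_{r\in\mathcal Q,\ r\leqslant\hat p_o}f(r)\leqslant4F^*.$$

Fix $i\in\mathcal S$ and lower its priority to $m(i)$. Every site still has priority at least each of its marks. Below, the sets $\mathcal S_p$ are those from before this move.

Only the clients assigned to $i$ are affected. Let $j$ be one of them, and let $r$ be the least member of $\mathcal Q$ that is at least $g(j)$. Then $r\leqslant\hat p_{o_j}$. Also $\mathcal S_r=\mathcal S_{g(j)}\neq\emptyset$, since $q$ takes values in $\mathcal Q\cup\{0\}$. Hence the site $\pi(o_j,\mathcal S_{g(j)})$ carries the mark $r$ and can serve $j$ after the move. By (2), sending $j$ there adds at most $2c_j^*$ to its connection cost. The stopping rule gives
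$$-\frac{\eta}{k}\Phi\leqslant\frac43\big(f(m(i))-f(q(i))\big)+\sum_{j\text{ assigned to }i}2c_j^*.$$
Summing over the $k$ sites yields $-\eta\Phi\leqslant\frac43(4F^*-F)+2C^*$, which rearranges to the lemma. ∎
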